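# Relationship Privacy Without Error: A Sharp Threshold for Publishing an Anonymized Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a whole social network can be released with provable privacy for its edges. We use the adversarial privacy of Rastogi, Hay, Miklau and Suciu, in which the adversary is certain of at most $k$ edges and gives every other edge probability at most $\delta$. Let $m$ be the number of nodes, let $k$ be constant, and let $\delta=c\ln m/m$. If $2(k+2)c<1$, we give a private algorithm that, on every input and with probability $1-m^{-\Omega(1)}$, publishes the *exact* network with its node names removed. All structural queries are then answered at once and without error, however many joins they contain. If $2(k+2)c>1$, every private algorithm must alter polynomially many edges in expectation on some input.

The threshold is the same for independent priors, for independent priors conditioned on the number of edges, and for a class that allows correlations of both signs. Below the threshold, our algorithm alters the fewest edges possible, up to a factor $m^{o(1)}$. Against the full class of negatively correlated priors used by Rastogi et al., we show that an anonymized random sample of the edges can be published.

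**Keywords:** adversarial privacy, graph anonymization, data publishing, social networks, join queries

## 1. INTRODUCTION

Provably private methods for relational data usually return noisy answers, and the noise grows with the number of queries and the number of joins. An analyst of a social network would rather have the network itself. We determine how much an adversary may know before this becomes impossible.

**Application: Releasing a de-identified network**

The customary way to share a network is to replace names by random identifiers. This preserves the clustering coefficient, the motif counts, the diameter and every other structural property. It is also unsafe against an adversary who has planted a subgraph [1] or who holds a second network on the same people [15]. Differential privacy [7] rules it out.

Rastogi, Hay, Miklau and Suciu [17] proposed to limit the adversary by two numbers. He is certain of at most $k$ edges, and he gives any other edge probability at most $\delta$. For $\delta=\log m/m$ and $k=\log m$, they answer a query with $g$ subgoals, from a class they call stable, with error $O(\log^g m)$. The error is multiplied by the number of queries and is prohibitive for large $g$. They leave queries with many joins as an open problem, and they suggest that bounding the adversary should also help when the data itself is published.

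We take up the publishing problem under their definition of privacy. There are three contributions.

▶ We give an algorithm that almost always publishes the exact anonymized network, yet bounds the adversary's posterior for every edge and every possible output. When $\delta m$ and $k$ are constant, the ratio of posterior to prior for independent adversaries is bounded independently of $m$.

▶ We prove a matching lower bound for all algorithms. For constant $k$, the expected number of altered edges passes from polynomially small to polynomially large at $2(k+2)\delta m=\ln m$.

▶ We extend the method to all the bounded adversaries of [17] by publishing a sample of the edges. When $k$ is constant and $\delta m=o(\log m)$, the sampling rate is $1-o(1)$.

Section 2 states the main results and Section 3 proves them. Section 4 contains the extensions, and Section 5 discusses related work.

## 2. MAIN RESULTS

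We present the algorithm and its guarantees first, and then the threshold. All logarithms are natural unless a base is shown.

### 2.1 Background

Let $D$ be a set of $m$ nodes and let $\mathrm{Tup}$ be the set of ordered pairs of distinct nodes. An instance $I\subseteq \mathrm{Tup}$ is a directed graph. We write $I+t$ and $I-t$ for adding and removing a tuple. Components and distances ignore directions, and the degree of a node counts both its incoming and its outgoing edges.

The *shape* $[I]$ is the isomorphism class of $I$. Publishing it amounts to renaming the nodes uniformly at random. A query is *generic* if its answer depends only on the shape. Every query that mentions no node by name and returns a number is generic.

DEFINITION 2.1 (DISTORTION). *For a shape $O$, let $\mathrm{dist}(O,I)$ be the least value of $|I'\triangle I|$ over instances $I'$ with $[I']=O$. The distortion of an algorithm $A$ that outputs shapes is $\max_I \mathbb E\,\mathrm{dist}(A(I),I)$.*

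Distortion is a worst-case measure, and it bounds the probability that $A(I)\ne[I]$.

### 2.2 Algorithm

Algorithm 2.1 usually outputs $[I]$. With a small probability $\beta$ it first inserts one or more *decoys*. When $k=0$, a decoy is made by taking two isolated nodes, joining them, and giving each a random neighborhood. An adversary who thinks he has found Alice and Bob in the output must then consider that the real Alice and Bob were isolated and that he is looking at a decoy.

If the adversary knows some edges, Alice and Bob need not be able to be isolated, so we use small components instead. The *region* of a pair $(a,b)$ is the union of the components of $a$ and $b$. An absent tuple $(a,b)$ is a *site* if its region has at most $k$ edges. The *type* of a site is the isomorphism class of its region, with $a$ and $b$ marked.

Put $d=\delta m$ and $h=2(k+2)m$, and define

$$z_j=\binom{h}{j-1}\binom{j+k}{k}\delta^{j-1}\quad(1\le j\le h+1),\qquad Z=\sum_j z_j,\qquad R=2(k+2)^{2k}Z .$$

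**Algorithm 2.1** Anonymization with decoys (**Inputs:** instance $I$, parameters $\delta$, $k$ and $0<\beta\le 1/2$)

1. Draw $i\ge0$ with probability $(1-\beta)\beta^i$. Starting from $I$, perform $i$ rounds of Steps 2–4. A step that cannot be carried out ends its round.
2. Draw $j$ with probability $z_j/Z$. With probability $1/2$, delete a uniformly random set of $j$ edges.
3. Choose uniformly among the site types that occur in the current graph. Choose a uniformly random site $(a,b)$ of that type.
4. Insert $(a,b)$, together with a uniformly random set of $j-1$ other absent tuples that have an endpoint in the region of the site.
5. Output the shape of the resulting graph.

The deletions in Step 2 serve against adversaries who know the number of edges. We show in Section 3.2 that

$$Z\le 2(d+2)^k e^{2(k+2)(d+1)}. \tag{1}$$

For $k=0$ the definition gives $R\le 2e^{4d}$ directly.

#### 2.2.1 Utility

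THEOREM 2.2 (UTILITY). *On every input $I$, Algorithm 2.1 outputs $[I]$ with probability at least $1-\beta$. Its distortion is $O(\beta(k+1)(d+1))$.*

### 2.3 Adversarial Privacy

An adversary is a prior distribution $P$ on instances, and $P(t)$ is the probability that $t\in I$. The adversary knows the algorithm.

DEFINITION 2.3 (ADVERSARIAL PRIVACY [17]). *An algorithm is $(\epsilon,\gamma)$-adversarially private for a class $\mathcal P$ if*

$$P(t\mid O)\le e^\epsilon P(t)+\gamma$$

*for every $P\in\mathcal P$, every tuple $t$, and every output $O$ of positive probability.*

Let $K=\{t:P(t)=1\}$ be the set of *known* tuples. As in [17], $P$ is *$(\delta,k)$-bounded* if $|K|\le k$ and $P(t)\le\delta$ for all $t\notin K$. It is *planar* if all instances in its support have the same size. A *product* adversary treats the tuples as independent. A *planar product* adversary is a product adversary conditioned on the size of the instance.

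Our guarantee covers a class that also allows strong correlations. It asks that an unknown tuple stay unlikely when the other tuples are revealed.

DEFINITION 2.4 (DIFFUSE ADVERSARY). *$P$ is $(\delta,k)$-diffuse if $|K|\le k$ and there are numbers $\delta_t\le\delta$ for which one of the following holds.*

*(a) $P(I)\le\delta_t\,P(I-t)$ for all $I$ and all $t\in I\setminus K$.*

*(b) $P$ is planar with instances of size $|K|+n$, and $P(I)\le\frac{\delta_t}{n}\sum_{u\notin I-t}P(I-t+u)$ for all $I$ in its support and all $t\in I\setminus K$.*

Condition (a) admits any graphical model in which the conditional odds of an edge stay below $\delta$. Common friends may make an edge more likely, and degree caps may forbid it. The condition excludes knowledge that forces some unknown edge to exist, such as the exact degree of a node.

PROPOSITION 2.5 (PRODUCT ADVERSARIES). *Let $\delta<1/2$. Every $(\delta,k)$-bounded product or planar product adversary is $(\frac{\delta}{1-2\delta},k)$-diffuse, with $\delta_t=P(t)/(1-2\delta)$.*

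For these adversaries we therefore run the algorithm with $\delta/(1-2\delta)$ in place of $\delta$. Our first main result is the following.

THEOREM 2.6 (PRIVACY). *Let $P$ be $(\delta,k)$-diffuse. For every $t\notin K$ and every output $O$ of Algorithm 2.1,*

$$P(t\mid O)\le R\,\delta_t/\beta .$$

*In particular, the algorithm is $(0,\gamma)$-adversarially private for these adversaries whenever $\beta\ge R\delta/\gamma$.*

**Example** Let $d$ and $k$ be constant, so that $R$ is constant. For constant $\beta$, the algorithm is $(\epsilon,0)$-private against bounded product adversaries, with $\epsilon$ independent of $m$. For $\beta=R\delta/\gamma$, it is $(0,\gamma)$-private and exact with probability $1-O(1/(\gamma m))$. If $k$ grows like $\sqrt{\log m}$, we still have $R=m^{o(1)}$.

The proof also bounds what anonymization leaks when no decoys are used.

COROLLARY 2.7 (PLAIN ANONYMIZATION). *Let $I$ be drawn from a $(\delta,k)$-diffuse prior. Any rule that sees $[I]$ and names a tuple outside $K$ names an edge of $I$ with probability at most $R\delta$.*

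### 2.4 Discussion

Table 1 compares errors for constant $\epsilon$, $\gamma$ and $k$, with $\delta=c\ln m/m$ and $r=2(k+2)c<1$. The entries for Algorithm 2.1 hold simultaneously, with probability $1-m^{r-1+o(1)}$. Those for the algorithm of [17] hold for a single query, with probability $1-O(1/m)$.

**Table 1: Error on worst-case inputs. The two middle columns are from [17].**

| Query | Any $\epsilon$-indistinguishable algorithm | Algorithm of [17] | Algorithm 2.1 |
|---|---|---|---|
| Triangles | $\Omega(m)$ | $\Theta(\log^3m)$ | $0$ |
| Cycles of length $i$ | $\Omega(m^{i-2})$ | $\Theta(\log^i m)$ | $0$ |
| Cliques on $i$ nodes | $\Omega(m^{i-2})$ | $\Theta(\log^{i^2}m)$ | $0$ |
| Arbitrary generic query | no general bound | not covered | $0$ |

The adversaries in the last two columns differ. Those of [17] belong to a class $\mathcal{PTLM}$ of negatively correlated planar priors, defined in Section 4.1, and have $c=1$ and $k=\log m$. Ours may be positively correlated, but must be diffuse and have smaller parameters. The next result shows that smaller parameters are necessary.

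### 2.5 The Threshold

Define

$$\alpha(c)=\min\Big\{1,\,2c\Big\lceil \tfrac{k+2}{2}\Big\rceil\Big\}+\min\Big\{1,\,2c\Big\lfloor \tfrac{k+2}{2}\Big\rfloor\Big\}-1 .$$

This equals $r-1$ when $r=2(k+2)c\le1$, is positive when $r>1$, and equals $1$ when $c\ge1/2$. Our second main result is the following.

THEOREM 2.8 (THRESHOLD). *Fix $k\ge0$, $c>0$, $\epsilon\ge0$ and $0<\gamma<1$. Let $\delta=c\ln m/m$ and $r=2(k+2)c$. Let $\mathcal P$ be any one of these classes:*

- *the $(\delta,k)$-bounded product adversaries;*
- *the $(\delta,k)$-bounded planar product adversaries;*
- *the $(\delta,k)$-diffuse adversaries.*

*Let $L^*$ be the infimum of the distortion over all algorithms that are $(\epsilon,\gamma)$-adversarially private for $\mathcal P$. Then, as $m\to\infty$:*

*(i) If $r<1$, then $L^*=m^{r-1+o(1)}$, and Algorithm 2.1 attains this.*

*(ii) If $r>1$, then $L^*\ge m^{\alpha(c)-o(1)}$, where $\alpha(c)>0$.*

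Thus, with no known edges, the threshold is $\delta=\ln m/(4m)$. Informally, an adversary can distinguish $e^{2\delta m}$ kinds of neighborhood at one node, and $k$ known edges let him tie $k+2$ nodes to a single target tuple. Privacy becomes expensive when $e^{2(k+2)\delta m}$ exceeds $1/\delta$.

For $c\ge1/2$ the lower bound is $m^{1-o(1)}$. Against product adversaries, anonymization then gains at most a factor $m^{o(1)}$. Indeed, one can keep the names and insert each absent tuple with probability $2\delta/\gamma$, in the manner of [18]. This leaves posterior odds of at most $\gamma$ and has distortion $O(m\log m)$.

## 3. TECHNICAL RESULTS

We first establish two facts about diffuse adversaries. We then prove the guarantees of the algorithm, and finally the lower bound.

### 3.1 Diffuse Adversaries

PROOF OF PROPOSITION 2.5. A product adversary satisfies (a), since $P(I)=\frac{P(t)}{1-P(t)}P(I-t)$.

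Now let $P$ be a planar product adversary whose instances have $n\ge1$ unknown tuples. (If $n=0$ there is nothing to prove.) There are weights $w_u\ge0$ for $u\notin K$, with total $w$, such that $P(I)$ is proportional to $\prod_{u\in I\setminus K}w_u$. Let $e_i$ be the $i$-th elementary symmetric polynomial in the weights other than $w_t$. Since $ne_n\le e_1e_{n-1}$,

$$\frac{P(t)}{1-P(t)}=\frac{w_te_{n-1}}{e_n}\ge\frac{nw_t}{w}.$$

Hence $w_t/w\le P(t)/((1-\delta)n)$, and any $n$ tuples have total weight at most $w\delta/(1-\delta)$. For $I$ in the support and $t\in I\setminus K$, it follows that

$$\frac{P(I)}{\sum_{u\notin I-t}P(I-t+u)}=\frac{w_t}{\sum_{u\notin I-t}w_u}\le\frac{P(t)}{(1-2\delta)n}.\qquad\square$$

Let $P^{(j)}(J)$ be the probability of obtaining $J$ by drawing an instance from $P$ and deleting $j$ uniformly random edges.

LEMMA 3.1 (REMOVAL). *Let $P$ be $(\delta,k)$-diffuse, and let $t\in X\subseteq I\setminus K$ with $|X|=j$. Put $J=I\setminus X$. Then*

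$$P(I)\le\delta_t\,\delta^{j-1}\binom{j+k}{k}\big(P(J)+P^{(j)}(J)\big).$$

PROOF. In case (a), remove the tuples of $X$ one at a time.

In case (b), we may assume $P(I)>0$, so that $j\le n$. Let $\rho(S)$ be the probability that the random instance contains $S$. Suppose that $K\subseteq S$, $|S|=|K|+n-i$ and $u\notin S$. Sum the inequality in (b), for the tuple $u$, over all instances that contain $S+u$. An instance $I'\supseteq S$ appears on the right at most once for each way of removing a tuple of $I'\setminus S$, and so at most $i$ times. Therefore

$$\rho(S+u)\le \frac{\delta_u\, i}{n}\,\rho(S).$$

Applying this $j$ times gives $P(I)\le\delta_t\delta^{j-1}\rho(J)\,j!/n^j$. Also $\rho(J)=\binom{n+|K|}{j}P^{(j)}(J)$. The lemma follows from

$$\binom{n+|K|}{j}\frac{j!}{n^j}\le\frac{\binom{n+k}{j}}{\binom nj}=\prod_{i=1}^k\Big(1+\frac{j}{n-j+i}\Big)\le\binom{j+k}{k}.\qquad\square$$

### 3.2 Proof of Utility and Privacy (Theorems 2.2 and 2.6)

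**Utility** For $\eta>0$ we have $\binom{j+k}{k}\eta^k\le(1+\eta)^{j+k}$. Hence

$$Z\le(1+1/\eta)^k(1+\eta)\big(1+(1+\eta)\delta\big)^h,$$

and $\eta=1/(d+1)$ gives (1).

Write $Z(\delta)$ for $Z$ as a function of $\delta$. Then $\mathbb E\,2^{j-1}=Z(2\delta)/Z(\delta)\le Z(2\delta)$. By Jensen's inequality and (1), $\mathbb Ej=O((k+1)(d+1))$. A round alters at most $2j$ tuples. The expected number of rounds is at most $2\beta$, and with probability $1-\beta$ there are none. This proves Theorem 2.2.

**Privacy** A round commutes with renaming the nodes, so it defines a stochastic matrix $N$ on shapes. Define row vectors

$$\mu(O)=P([I]=O),\qquad \mu_t(O)=P(t\in I,\ [I]=O).$$

The key fact is that one round, which does not depend on $P$ or $t$, accounts for everything that the presence of $t$ could produce.

PROPOSITION 3.2 (DOMINATION). *If $P$ is $(\delta,k)$-diffuse and $t\notin K$, then $\mu_t\le R\delta_t\,\mu N$ in every coordinate.*

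PROOF. A region has at most $k+2$ nodes. Number them so that the site is $(1,2)$. The type is then determined by a list of $k$ pairs from $\{1,\dots,k+2\}$, padded with loops if necessary. So there are at most $(k+2)^{2k}$ types.

An isomorphism between two regions of the same graph extends to an automorphism, because the remaining components can be matched up. Two sites of the same type therefore give the same distribution of shapes after Step 4.

Let $t=(a,b)$. In computing $\mu N$ we may thus assume that Step 3 selects $(a,b)$ itself whenever $(a,b)$ is a site and its type is chosen.

Let $C$ be the node set of the component of $K+t$ that contains $t$. Take an instance $I\ni t$ with $P(I)>0$. Let $X$ consist of the tuples of $I\setminus K$ with an endpoint in $C$, and put $J=I\setminus X$ and $j=|X|$. The only edges of $J$ that touch $C$ are known edges, and they lie inside $C$. Hence $(a,b)$ is a site of $J$, and its region has node set $C$.

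Run one round on an input drawn from $P$.

- Step 2 draws $j$ and produces $J$ with probability at least $\frac{z_j}{2Z}\big(P(J)+P^{(j)}(J)\big)$.
- Step 3 then selects $(a,b)$ with probability at least $(k+2)^{-2k}$.
- At most $h$ tuples touch $C$, so Step 4 then inserts exactly $X$ with probability at least $1/\binom h{j-1}$.

The product of these three bounds is

$$\frac{1}{R}\,\delta^{j-1}\binom{j+k}{k}\big(P(J)+P^{(j)}(J)\big).$$

By Lemma 3.1, $P(I)$ is at most $R\delta_t$ times this product. On the event just described, the round ends with the instance $I$. The events for different $I$ are therefore disjoint. Summing over all $I\ni t$ of a given shape proves the proposition. $\square$

LEMMA 3.3 (REPETITION). *Let $N$ be a stochastic matrix and let $G=(1-\beta)\sum_{i\ge0}\beta^iN^i$. If nonnegative vectors satisfy $\nu\le\lambda\mu N$, then $\nu G\le(\lambda/\beta)\mu G$.*

PROOF. We have $\beta NG=G-(1-\beta)\mathrm{Id}\le G$ in every entry. Hence $\nu G\le\lambda\mu NG\le(\lambda/\beta)\mu G$. $\square$

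For Algorithm 2.1, $P(t\mid O)=(\mu_tG)(O)/(\mu G)(O)$. Theorem 2.6 follows from Proposition 3.2 and Lemma 3.3. For known tuples, Definition 2.3 holds trivially.

In Corollary 2.7, the probability of success is at most

$$\sum_O\max_{t\notin K}\mu_t(O)\le R\delta\sum_O(\mu N)(O)=R\delta .$$

**Remark** In case (a), the proof uses diffuseness only for tuples that touch $C$. With $k=0$, the bound for $(a,b)$ therefore holds even if the adversary knows every tuple that is incident with neither $a$ nor $b$.

### 3.3 Proof of the Threshold (Theorem 2.8)

For the upper bound, run Algorithm 2.1 with $\delta'=\delta/(1-2\delta)$ and $\beta=R\delta'/\gamma$. By (1), $\beta\le m^{r-1+o(1)}$, which is below $1/2$ for $r<1$ and large $m$. Now apply Proposition 2.5 and Theorems 2.2 and 2.6.

For the lower bound, fix $0<c_0<c$. In this section we put

$$\delta_0=c_0\ln m/m,\qquad d=\delta_0m,\qquad v=k+2,\qquad \ell=\lceil v/2\rceil .$$

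Let $A$ be a private algorithm, and let $L$ be the larger of its distortion and $1/m$. We prove that $L\ge m^{\alpha(c_0)-o(1)}$. Since $\alpha$ is continuous and exceeds $-1$, this gives the lower bounds in both (i) and (ii).

The plan is as follows. We build a random network in which most nodes have a color that can be read from the shape. A few paths are recognizable by the colors around them. For each possible path and each small set of colors, there is an adversary who is waiting for exactly that combination. An accurate algorithm must keep most of the true paths, and it cannot supply decoys for all these adversaries.

**The random instance** Let $s=\lfloor d^{0.1}\rfloor$. A *color* is a subset of $\{1,\dots,s\}$, so there are $q=2^s$ colors. Divide the nodes into

- *layers* $V_1,\dots,V_v$, each of size $M=\lfloor m/d^3\rfloor$;
- sets of *tags* $T_1,\dots,T_s$, each of size $\lfloor m/d^{0.3}\rfloor$;
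- $m'=(1-o(1))m$ *anchors*, divided equally among the colors.

Fewer than $q$ nodes are left over, and they stay isolated. Draw $I$ by including the following tuples independently:

1. each tuple between a layer node and an anchor, in either direction, with probability $\delta_0$;
2. each tuple from $V_i$ to $V_{i+1}$, for $i\ne\ell$, with probability $\delta_0$;
3. each *middle* tuple, from $V_\ell$ to $V_{\ell+1}$, with probability $p$;
4. each tuple from an anchor of color $\sigma$ to a tag in $T_i$, for $i\in\sigma$, with probability $2i\sqrt d/m'$, which is at most $\delta_0$.

Choose $p$ so that the expected number of directed paths through all the layers is

$$W:=M^v\delta_0^k\,p=d^5L .$$

We have $M^v\delta_0^k=m^{2-o(1)}$. If this choice requires $p>\delta_0$, then $L\ge m^{1-o(1)}$ and we are done. So assume $p\le\delta_0$. The expected number of middle edges is $pM^2=Lm^{o(1)}$.

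A layer node has expected degree $(2+o(1))d$. An anchor has expected degree $O(d^{0.4})$. A tag in $T_i$ has out-degree zero and expected in-degree $i\sqrt d\le d^{0.6}$. Below, $\Pr$ refers to this instance $I$ and to the output $O=A(I)$.

**Signatures** The following notions make sense in any graph.

- A node is *heavy* if its degree is at least $d$.
- A *chain* is a component of the subgraph induced by the heavy nodes that is a directed path on $v$ nodes, each of degree at most $3d$ in the whole graph. Distinct chains are disjoint.
- The *apparent color* of a node $y$ is the set of $i\in\{1,\dots,s\}$ such that some out-neighbor $z$ of $y$ has out-degree zero and $|\mathrm{indeg}(z)-i\sqrt d|<\sqrt d/2$.
- The *signature* of a chain is the set of apparent colors of the nodes adjacent to it and outside it.

Call a set of at most $3vd$ colors a *palette*. Every signature is a palette, and there are $\exp(O(d^{1.1}))$ palettes. Let $\Phi(O)$ be the set of signatures of the chains of $O$. It depends only on the shape.

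In $I$, a layer node *fits* a palette $S$ if every anchor adjacent to it has its true color in $S$. A path in the layers fits $S$ if all its nodes do. Let $X_S$ be the number of directed paths through $V_1,\dots,V_\ell$ that fit $S$. Define $Y_S$ in the same way for $V_{\ell+1},\dots,V_v$.

LEMMA 3.4 (REGULARITY). *With probability $1-m^{-\omega(1)}$, the instance $I$ is regular, meaning that only layer nodes are heavy, all degrees are at most $d^2$, and every palette $S$ satisfies*

$$X_SY_S\le H,\qquad\text{where } H=m^{1-\alpha(c_0)+o(1)} .$$

PROOF. A sum of independent indicators with mean at most $a$ reaches $y\ge a$ with probability at most $(ea/y)^y$. This gives the two claims on degrees.

Condition on the edges between layers, and assume that they give each node degree at most $d^2$. A node then lies on at most $d^{2\ell-2}$ paths through $V_1,\dots,V_\ell$. Greedy coloring divides these paths into at most $\ell d^{2\ell-2}$ families. Each family consists of at most $M$ disjoint paths.

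Fix a palette $S$. Layer nodes fit $S$ independently. Since $3vd/q\to0$, each does so with probability

$$(1-\delta_0)^{2m'(1-|S|/q)}\le\pi,\qquad\text{where } \pi=m^{-2c_0+o(1)}$$

does not depend on $S$. The number of fitting paths in one family therefore exceeds $6M\pi^\ell+d^2$ with probability at most $2^{-d^2}$. A union bound over families and palettes gives

$$X_S\le m^{\max\{0,\,1-2c_0\ell\}+o(1)}\quad\text{for all }S,$$

with probability $1-m^{-\omega(1)}$. The same holds for $Y_S$, with $v-\ell$ in place of $\ell$. The two exponents sum to $1-\alpha(c_0)+o(1)$. $\square$

Call $x=(x_1,\dots,x_v)\in V_1\times\dots\times V_v$ *legible* if it is a chain of $I$ and fits its own signature.

LEMMA 3.5 (LEGIBILITY). *Given that the path $x$ is present in $I$, it is legible with probability $1-o(1)$.*

PROOF. Expose the instance outward from $x$. Each of the following holds with probability $1-o(1)$, by Chernoff and union bounds.

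1. Each $x_i$ has between $0.9d$ and $1.1d$ in-neighbors among the anchors, and likewise for out-neighbors. It has no layer neighbor off the path, since the expected number of these is $O(d^{-2})$.
2. None of these $O(d)$ anchors has a layer neighbor off the path. The expected number of such edges is $O(1/d)$.
3. Each of these anchors has between $1$ and $\sqrt d$ out-neighbors in $T_i$, for every $i$ in its color. The means lie between $d^{0.2}$ and $3d^{0.3}$, so each of these $O(d^{1.1})$ events fails with probability $e^{-\Omega(d^{0.2})}$.
4. No tag is adjacent to two of these anchors. The expected number of such tags is $O(md^2\delta_0^2)$.
5. Each of the $O(d^{1.6})$ tags reached has in-degree less than $\sqrt d/2$ away from $i\sqrt d$, where $T_i$ is its set. Indeed, it has one edge from an exposed anchor. Its other in-edges form a binomial variable of mean $i\sqrt d-o(1)$, which deviates by $\sqrt d/3$ with probability $e^{-\Omega(d^{0.4})}$.

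On these events the nodes of $x$ have degrees between $d$ and $3d$. Their other neighbors are anchors that are not heavy and whose apparent colors equal their true colors. So $x$ is legible. $\square$

**The adversaries** Let $x\in V_1\times\dots\times V_v$ and let $S$ be a palette. Let $t_x=(x_\ell,x_{\ell+1})$ be the middle tuple of $x$. Let $B_{x,S}$ be the event that the other $k$ tuples of the path $x$ are present and that every $x_i$ fits $S$.

This event fixes $k$ tuples as present and some others as absent, and it does not involve $t_x$. Condition the distribution of $I$ on $B_{x,S}$, and then change the probability of $t_x$ from $p$ to $\delta_0$. The result is a $(\delta_0,k)$-bounded product adversary $P_{x,S}$.

Put $\gamma'=(1+\gamma)/2$, which exceeds $e^\epsilon\delta+\gamma$ for large $m$. We claim that for every set $F$ of outputs,

$$P_{x,S}(t_x\in I,\ O\in F)\le\gamma'\,P_{x,S}(O\in F)+e^{-\Omega(m)}. \tag{2}$$

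If $\mathcal P$ is the product class or the diffuse class, then $P_{x,S}\in\mathcal P$, and (2) follows from privacy.

For the planar product class, fix $\eta>0$ with $(1+2\eta)c_0<c$. Let $\bar n$ be the expected number of unknown tuples under $P_{x,S}$. The edges to the tags ensure that $\bar n\ge m$. Let $w_u$ be the odds of an unknown tuple $u$, so that $\sum_u w_u\ge\bar n$.

Condition on there being exactly $n\le(1+\eta)\bar n$ unknown tuples, and list them in random order. Given the first $n-1$, the last equals $u$ with probability at most $w_u/(\bar n-n\max_{u'}w_{u'})$. The marginal of $u$ is at most $n$ times this bound, which is at most $(1+\eta+o(1))\delta_0\le\delta$. So each such conditioned prior belongs to $\mathcal P$. Larger values of $n$ have total probability $e^{-\Omega(m)}$. Averaging over $n$ proves (2).

Rearranging (2) gives

$$(1-\gamma')\,\delta_0\Pr[O\in F\mid B_{x,S},\,t_x\in I]\le\Pr[O\in F\mid B_{x,S},\,t_x\notin I]+e^{-\Omega(m)} .$$

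Take $F=\{O:S\in\Phi(O)\}$, multiply by $\Pr[B_{x,S}]$, and sum over all $x$ and $S$. With

$$U=\sum_{x,S}\Pr[B_{x,S},\ t_x\in I,\ S\in\Phi(O)],\qquad U'=\sum_{x,S}\Pr[B_{x,S},\ S\in\Phi(O)],$$

and $p\le 1/2$, we obtain

$$(1-\gamma')\,\delta_0\,U/p\le 2U'+m^{-\omega(1)}. \tag{3}$$

It remains to show that $U$ is large and $U'$ is small. Choose an instance $I'$ of shape $O$ that is nearest to $I$. Call the endpoints of the tuples in $I'\triangle I$ *touched*. The expected number of touched nodes is at most $2L$.

**True paths survive** Let $x$ be legible, with signature $S$. Suppose that no touched node is within distance $2$ of $x$ in $I$. Then $x$ is a chain of $I'$ with the same signature, so the event counted by $U$ occurs for $(x,S)$.

If $I$ is regular, a node is within distance $2$ of at most $2d^4$ chains. There are never more than $m$ chains. Lemmas 3.4 and 3.5 therefore give

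$$U\ge(1-o(1))W-4d^4L-m^{-\omega(1)}\ge W/2 .$$

**There are few signatures** Let $I$ be regular. A chain of $I'$ that has no touched node is a directed path of $v$ heavy nodes in $I$. These are layer nodes, so the path crosses all the layers and contains a middle edge. Since chains are disjoint, $|\Phi(O)|$ is at most the number of touched nodes plus the number of middle edges. Hence

$$U'=\mathbb E\sum_{S\in\Phi(O)}X_SY_S\le H\,(2L+pM^2)+m^{v+1}\Pr[I\text{ is not regular}]\le HL\,m^{o(1)} .$$

Substitute both estimates into (3). The left side is at least $(1-\gamma')\delta_0W/(2p)=m^{1-o(1)}$. Therefore $L\ge m^{1-o(1)}/H=m^{\alpha(c_0)-o(1)}$. $\square$

## 4. EXTENSIONS

We treat two matters that the main theorems leave out: the remaining adversaries of [17], and evidence that a tuple is absent.

### 4.1 All Bounded $\mathcal{PTLM}$ Adversaries

Let $P_Q$ be the distribution of $I\cap Q$. A planar prior is in $\mathcal{PTLM}$ [17] if

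$$P_Q(S)P_Q(S')\ge P_Q(S\cap S')P_Q(S\cup S')\qquad\text{for all }S,S'\subseteq Q\subseteq\mathrm{Tup}.$$

Planar product adversaries satisfy this by Newton's inequalities. The lower bounds of Theorem 2.8 therefore apply to bounded $\mathcal{PTLM}$ adversaries. Such adversaries need not be diffuse, since they may know every out-degree exactly. Sampling the edges removes this certainty.

Let $0<\theta<1$, $w=\theta/(1-\theta)$ and $g=2k+2\le m$. An event with *odds* $y$ has probability $y/(1+y)$.

**Algorithm 4.1** Anonymized sample with decoys

1. Keep each edge independently with probability $\theta$.
2. Draw $i\ge0$ with probability $(1-\beta)\beta^i$, and perform Step 3 that many times.
3. If there are at least $g$ isolated nodes, choose $g$ of them and a tuple $(a,b)$ among them, uniformly at random. Insert $(a,b)$. Independently insert each other tuple among the $g$ nodes with odds $w$, and each tuple between them and the remaining nodes with odds $w\delta$.
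4. Output the shape.

With probability at least $1-\beta$, the output is exactly the shape of the sample.

THEOREM 4.1 (SAMPLING). *Let $R'=(1+w)^{g^2}e^{2gw\delta m}$. For every $(\delta,k)$-bounded $\mathcal{PTLM}$ adversary, every tuple $t$ and every output $O$ of Algorithm 4.1,*

$$P(t\mid O)\le(1+wR'/\beta)\,P(t).$$

PROOF. Apply the definition of $\mathcal{PTLM}$ to the sets $S+u$ and $S+u'$, with $Q=S+u+u'$. It says that $u$ and $u'$ are negatively correlated given $S\subseteq I$. By induction on $|S|$,

$$P(u\mid S\subseteq I)\le P(u)\qquad\text{for } u\notin S. \tag{4}$$

Let $n$ be the size of the instances. The sample has distribution $P'(S)=\theta^{|S|}(1-\theta)^{n-|S|}P(S\subseteq I)$. So (4) gives $P'(S+u)\le wP(u)P'(S)$.

The theorem is trivial for known tuples. Let $t=(a,b)\notin K$, and fix a set $C$ of $g$ nodes that contains all endpoints of $K+t$. Take a sample $S\ni t$, and let $J$ be obtained from it by removing all tuples that touch $C$. Suppose that, apart from $t$, the removed tuples comprise $j_1$ inside $C$ and $j_2$ with one endpoint in $C$. The latter are not known, so

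$$P'(S)\le wP(t)\,w^{j_1}(w\delta)^{j_2}\,P'(J).$$

The nodes of $C$ are isolated in $J$. Isolated nodes are interchangeable, so we may assume that Step 3, applied to $J$, chooses $C$ and $(a,b)$. It then produces $S$ with probability at least $w^{j_1}(w\delta)^{j_2}/R'$.

Sum over the samples $S\ni t$ of a given shape, and apply Lemma 3.3 with $\lambda=wR'P(t)$. Given $O$, the probability that $t$ is in the sample is at most $wR'P(t)/\beta$.

Finally, by planarity, the posterior of $I$ given the sample $S$ is $P(\cdot\mid S\subseteq I)$, and $O$ adds nothing once $S$ is given. By (4), the probability given $O$ that $t$ is in $I$ but not in the sample is at most $P(t)$. Adding the two bounds proves the theorem. $\square$

For constant $\gamma$, choosing $\beta=wR'\delta/\gamma$ gives $(0,\gamma)$-adversarial privacy in each case of Table 2. The last row is exactly the class of adversaries in the privacy theorem of [17].

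**Table 2: Sampling rates against all $(\delta,k)$-bounded $\mathcal{PTLM}$ adversaries.**

| $\delta m$ | $k$ | Rate $\theta$ | $\beta$ |
|---|---|---|---|
| $o(\log m)$ | constant | $1-o(1)$ | $m^{-1+o(1)}$ |
| $\ln m$ | $0$ | $1/6$ | $m^{-1/5+o(1)}$ |
| $\ln m$ | $\lfloor\ln m\rfloor$ | $1/(10\ln m)$ | $m^{-1/5+o(1)}$ |

If $\delta m$, $k$ and $\beta$ are constant, then for every $\epsilon>0$ some constant rate $\theta$ gives $(\epsilon,0)$-adversarial privacy.

### 4.2 Negative Leakage

Definition 2.3 does not limit evidence that a tuple is absent. For product adversaries with no known edges, more decoys give a two-sided guarantee.

Add a Poisson number of new pairs of nodes, with mean $\lambda$. Insert each of the two tuples inside a new pair with probability $1/2$. Insert every other tuple that has a new endpoint with probability $\delta$. Output the shape of the enlarged graph.

PROPOSITION 4.2 (TWO-SIDED PRIVACY). *For every $(\delta,0)$-bounded product adversary and every tuple $t$ with $P(t)>0$, the distributions of the output given $t\in I$ and given $t\notin I$ are within total variation distance $2(1-\delta)^{-2m}/\sqrt\lambda$.*

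PROOF. Let $t=(a,b)$, and condition on the tuples among $D\setminus\{a,b\}$. Describe a pair of nodes by its two internal tuples and its tuples to and from $D\setminus\{a,b\}$. The descriptions of the new pairs form a Poisson process with intensity $\lambda\nu$, for a fixed distribution $\nu$. Under either hypothesis, the description of $(a,b)$ has a density $f\le 4(1-\delta)^{-4m}$ with respect to $\nu$.

Tuples between different pairs, including the pair $(a,b)$, are independent with probability $\delta$. The output is therefore a randomized function of the multiset of all descriptions.

Adding one point of density $f$ to the Poisson process multiplies its distribution by $\lambda^{-1}\sum_y f(y)$, where $y$ ranges over the points. Under the Poisson process this factor has mean $1$ and variance at most $4(1-\delta)^{-4m}/\lambda$. So under either hypothesis the multiset is within distance $(1-\delta)^{-2m}/\sqrt\lambda$ of the Poisson process. The triangle inequality completes the proof. $\square$

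When $\delta m$ is constant, a constant expected number of new nodes and edges thus reduces the advantage of every test to any desired constant.

## 5. DISCUSSION & RELATED WORK

### 5.1 Recap

Against a diffuse adversary, removing the names replaces the $m^2$ tuples that he might examine by roughly $e^{2(k+2)\delta m}$ situations that he can tell apart. When this number is well below $1/\delta$, a rare decoy covers them all, and the network can be published exactly with high probability (Theorems 2.2 and 2.6). When it is well above $1/\delta$, polynomial distortion is unavoidable (Theorem 2.8).

These guarantees have limits. They concern a single release, their constants are exponential in $\delta m$, and they do not support queries about a named node. An adversary who holds a correlated copy of the network [15] is not bounded, and nothing here protects against him.

### 5.2 Related Privacy Results

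The privacy definition and the bounded adversaries are those of Rastogi et al. [17]. So is the idea of taking a rare random action in order to explain unlikely outputs. Their action returns a uniformly random answer, which is effective because a count has only polynomially many values. The closest publishing result is that of Rastogi, Suciu and Hong [18], who insert and delete tuples independently. That method keeps the names and inserts on the order of $\delta m^2/\gamma$ false tuples. We know of no earlier algorithm that publishes every input network exactly with high probability while bounding the posterior for every output.

Under differential privacy, instance-dependent methods [4, 14] answer subgraph counts well on many inputs, but they are subject to the worst-case bounds in Table 1. Hiding a record among random ones is the principle of the privacy blanket and clone analyses of shuffling [2, 8], and Proposition 4.2 adapts that argument. Imola et al. [12] use shuffling to count triangles and 4-cycles. Dominating a family of distributions by a multiple of a single one, as in Proposition 3.2, is the idea behind maximal leakage [13]. Crowd-blending privacy [10] and coupled-worlds privacy [3] also draw protection from the adversary's uncertainty.

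**Other Related Work** Hay et al. [11] study re-identification in random graphs as a function of density. Chester et al. [5] add dummy nodes to obtain $k$-anonymity. The theory of graph alignment gives recovery thresholds for pairs of correlated random graphs, both homogeneous [6, 9] and inhomogeneous [16, 19]. Some of its impossibility proofs, like our privacy proof, exploit the interchangeability of small components. Those results concern recovering all or many node labels from a typical sample. Ours concern each single edge, every output, and every prior in a class.

### 5.3 Open Questions and Future Work

We have not settled whether exact publication is possible against all bounded $\mathcal{PTLM}$ adversaries, even when $\delta m$ is constant. Above the threshold, our bounds do not determine the optimal distortion when $\alpha(c)<1$. Finally, Theorem 2.6 allows $k$ to grow with $m$, but the threshold is proved sharp only for constant $k$.
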